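# Compressible Superpositions: A Converse to Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressed sensing starts from a model in which a few coarse coefficients are measured directly and the others lie in an $\ell^p$ ball, $0<p\le1$. We prove a converse. Suppose a $p$-convex class can be recovered to accuracy $\epsilon$ from $n$ linear measurements, or encoded to that accuracy with $n$ bits, by any method. Then for each $k\le n$, after a subspace of dimension $O(n)$ is removed, $k$ bits give accuracy $O\big(\epsilon\,[(n/k)\log(en/k)]^{1/p-1/2}\big)$. This is exactly the compression law of an $\ell^p$ ball.

The converse comes from an inverse theorem for arbitrary sets. If all sums of $L$ elements of $X\subset\mathbf R^m$ can be encoded to accuracy $\epsilon\sqrt L$ with $n$ bits, then, modulo a subspace of dimension $O(n)$, the set $X$ can be encoded to accuracy $O(\epsilon)$ with $O((n/L)\log L)$ bits. This remains true if the code may use one element of $X$ free of charge. The constants are absolute and both bounds have the best possible order. The case $L=2$, $\epsilon=0$ gives the weak polynomial Freiman–Ruzsa theorem over the integers, which we therefore extend to many summands and to inexact data.

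The proof runs $L$ stochastic localizations with partly shared noise and controls their interaction by quantum relative entropy.

**Key Words and Phrases.** Compressed Sensing. Metric Entropy. Gel'fand $n$-widths. Carl's Inequality. Sumsets. Polynomial Freiman–Ruzsa. Stochastic Localization.

# 1 Introduction

Donoho [6] asked whether data that will be compressed anyway can be acquired in compressed form. His positive answer rests on the hypothesis of transform sparsity. In each of his applications the signal has a low-dimensional part, which is sampled classically, and a remainder obeying an $\ell^p$ constraint, which is sensed at random.

This leaves a basic question. *Could a class of signals be cheap to encode, or cheap to sense, for some entirely different reason?* We show that, as far as the tradeoff between bits and accuracy is concerned, a $p$-convex class cannot. Underlying this is a fact about all sets: a superposition of signals is substantially cheaper to encode than its constituents only when the constituents share a low-dimensional linear part.

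## 1.1 Compression Background

Write $|\cdot|$ for the Euclidean norm, $b_{p,m}$ for the unit ball of $\ell^p_m$, and $b=b_{2,m}$. All sets are nonempty. Logarithms are natural, $c,C$ are absolute constants, and $c_p,C_p$ depend only on $p$.

For compact $X\subset\mathbf R^m$, let $H(X,\epsilon)$ be the logarithm of the least number of closed $\epsilon$-balls that cover $X$. The entropy number
$$e_k(X)=\inf\{\epsilon: H(X,\epsilon)\le k\log 2\}$$
is the best accuracy available from $k$ bits. Put $\gamma=1/p-1/2$. By [14, 20],
$$e_k(b_{p,m})\asymp_p\big(\log(em/k)/k\big)^{\gamma},\qquad \log m\le k\le m. \tag{1.1}$$

For a subspace $E$, let $X/E$ denote the orthogonal projection of $X$ onto $E^\perp$. It is what remains unknown once the component in $E$ has been measured. The set of $L$-term superpositions is
$$X^{(L)}=\{x_1+\dots+x_L: x_i\in X\}.$$

## 1.2 Optimal Recovery Background

A set $K$ is *$p$-convex* if $sx+ty\in K$ whenever $x,y\in K$ and $|s|^p+|t|^p\le1$. For $p=1$ these are the symmetric convex sets. No basis or frame enters this definition.

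The Gel'fand width is
$$d^n(K)=\inf_\Phi\ \sup\{|x|: x\in K,\ \Phi x=0\},$$
where $\Phi$ ranges over $n\times m$ matrices. Every deterministic scheme with $n$ linear measurements, adaptive or not, has worst-case error at least $d^n(K)$, because it cannot distinguish $x$ from $-x$ when all the answers are zero.

## 1.3 An Inverse Theorem

By a *symmetry* of $X$ we mean an orthogonal map that preserves $X$.

**Theorem 1** *Let $X\subset\mathbf R^m$ be compact, let $L\ge2$ be an integer, and let $\epsilon\ge0$, $n>0$. Suppose that*
$$X^{(L)}\subset X+F+\epsilon\sqrt L\,b\qquad\text{for some set $F$ with } \#F\le e^n. \tag{1.2}$$
*Then there is a subspace $E$, invariant under all symmetries of $X$, such that*
$$\dim E\le Cn,\qquad H(X/E,\,C\epsilon)\le C\,\frac{n\log L}{L}. \tag{1.3}$$

Three features deserve comment. First, nothing depends on the ambient dimension or on the diameter of $X$.

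Second, (1.2) holds whenever $H(X^{(L)},\epsilon\sqrt L)\le n$. So for every dictionary of atoms $X$,
$$H(X^{(L)},\epsilon\sqrt L)\ \ge\ c\,\min_E\Big\{\dim E+\frac{L}{\log L}\,H(X/E,C\epsilon)\Big\}.$$
A code must pay for a subspace, and then pay for each of the $L$ atoms separately. The only other discount is the factor $\log L$, which is already present for ordinary sparse vectors.

Third, the free summand $X$ in (1.2) makes even the case $L=2$ strong.

**Corollary 1.1** *If $X+X\subset X+F+\epsilon b$ with $\#F\le M$, $M\ge2$, then $X$ lies within distance $C\epsilon$ of $M^C$ translates of a subspace of dimension at most $C\log M$.*

Suppose that $S\subset\mathbf Z^m$ is finite and $\#(S+S)\le M\,\#S$. By the Plünnecke–Ruzsa inequality and Ruzsa's covering lemma [22], the set $X=S-S$ satisfies $X+X\subset X+F$ with $\#F\le M^5$. Hence $S$ is covered by $M^C$ translates of a subspace of dimension $C\log M$. This is the weak polynomial Freiman–Ruzsa theorem, first proved by Gowers, Green, Manners and Tao [10]. We do not use their result.

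## 1.4 Entropy and Widths

Here is the converse to compressed sensing.

**Theorem 2** *Let $K\subset\mathbf R^m$ be compact and $p$-convex, $0<p\le1$, and let $1\le k\le n$ be integers. There is a subspace $E$ of dimension at most $C_pn$, invariant under all symmetries of $K$, such that*
$$e_k(K/E)\le C_p\Big(\frac nk\log\frac{en}k\Big)^{1/p-1/2}\min\{d^n(K),\,e_n(K)\}. \tag{1.4}$$

Compare (1.1). For $\log n\le k\le n$, the right side has the order of the $k$-th entropy number of an $\ell^p$ ball in dimension $2n$, scaled to have the given accuracy at $n$ bits. Thus $\ell^p$ balls are extremal among all $p$-convex classes.

If $K$ is orthosymmetric in some basis, invariance forces $E$ to be spanned by basis vectors. The directly measured part is then a set of transform coefficients, as in [6, Section 6]. With more symmetry, that part disappears.

**Theorem 3** *Suppose in addition that the symmetries of $K$ have no common invariant subspace other than $0$ and $\mathbf R^m$. Then for $1\le k\le n\le c_pm$,*
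$$d^n(K)\ge c_p\Big(\frac{k}{n\log(en/k)}\Big)^{1/p-1/2}e_k(K).$$
*In particular, $d^n(K)\ge c_p\,e_n(K)$.*

The last inequality is the one invoked for $\ell^p$ balls in [6, Section 3.3]. It fails for general classes, for instance for a segment, and Foucart, Pajor, Rauhut and Ullrich [8] pointed out that the appeal to Carl's theorem there was unjustified. Theorem 3 establishes it for every irreducibly symmetric class.

## 1.5 Earlier Results

Carl's inequality [3], extended to $p<1$ by Hinrichs, Kolleck and Vybíral [12], bounds $e_k$ in terms of all the widths $d^j$ with $j\le k$. Theorem 2 uses one width, whose index may be far larger than $k$.

For convex sets, the closest work is that of Milman and Szarek [17] on polytopes with few vertices and small covering numbers, and of Milman and Pisier [16] on mean width after deletion of a subspace. Together these appear to yield the case $p=1$ of Theorem 2 with additional logarithmic factors. For a convex body in a suitable position, regular entropy estimates are due to Pisier [19], and optimal ones were recently obtained by Paouris and Pathak [18]. Bastero, Bernués and Peña [2] constructed $M$-ellipsoids for $p$-convex bodies. These works do not treat arbitrary sets.

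On the additive side, [10] proves the polynomial Freiman–Ruzsa conjecture in $\mathbf F_2^m$ and passes to $\mathbf Z^m$ by an argument of [11]. That route concerns exact sumsets. Hochman's inverse theorem [13] allows inexact data, but its parameters depend on the dimension. We know of no earlier result giving either the dimension-free stability in Theorem 1 or its gain of $L/\log L$.

## 1.6 Contents

Section 2 introduces a Gaussian observation of the class and states a growth theorem for sums. Section 3 deduces Theorems 1–3. Section 4 shows that the bounds are sharp, and Section 5 gives two applications. Section 6 proves the growth theorem, and Section 7 concludes.

# 2 Information

## 2.1 Observation in Gaussian Noise

Let $\mu$ be a compactly supported probability measure on $\mathbf R^m$. Draw $V\sim\mu$ and observe
$$Y_t=tV+\beta_t,\qquad 0\le t\le1,$$
where $\beta$ is an independent standard Brownian motion. The posterior law $\mu_t$ of $V$ is proportional to $\exp(\langle v,Y_t\rangle-t|v|^2/2)\,\mu(dv)$. Its mean $a_t$ and covariance $\Sigma_t$ are bounded Lipschitz functions of $(t,Y_t)$.

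This is Eldan's stochastic localization [7] in its filtering form, and we use the following standard facts. The innovation $B_t=Y_t-\int_0^ta_s\,ds$ is a Brownian motion. The process $Y$ is the strong solution of $dY_t=a_t\,dt+dB_t$, so it is an adapted functional of $B$. Moreover,
$$da_t=\Sigma_t\,dB_t,\qquad \frac{d}{dt}\mathbb E\Sigma_t=-\mathbb E\Sigma_t^2,\qquad \mathbb E\|\Sigma_t-\Sigma_s\|^2\le C_\mu|t-s|. \tag{2.1}$$

Write $I(\cdot\,;\cdot)$ for mutual information, and set
$$A(\mu)=\int_0^1\mathbb E\Sigma_t\,dt,\qquad \mathcal I(\mu)=I(V;Y_1)=I(V;B).$$
Duncan's formula [5] states that $\mathcal I(\mu)=\frac12\operatorname{tr}A(\mu)$.

The *capacity* of a compact set $Z$ is $\kappa(Z)=\max\mathcal I(\mu)$, taken over measures on $Z$. The formula for the posterior shows that $A(\mu)$ is weakly continuous on measures supported in a fixed compact set, so the maximum is attained. The maximizer is unique: up to an additive constant, $\mathcal I(\mu)$ is the differential entropy of $\mu$ convolved with a Gaussian, entropy is strictly concave, and Gaussian convolution is injective.

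Capacity controls covering numbers, by the classical cutoff-rate bound.

**Lemma 2.1** *If $\kappa=\kappa(Z)$, then $H(Z,\sqrt{32\kappa})\le2\kappa$.*

**Proof.** Let $V,V'$ be independent with law $\mu$. Let $f(y)$ and $f(y|v)$ be the density and conditional density of $Y_1$. By Jensen's inequality and then Cauchy–Schwarz,
$$\mathcal I(\mu)\ge-2\log\int\sqrt{f(y)}\;\mathbb E\sqrt{f(y|V)}\,dy\ \ge\ -\log\mathbb E\,e^{-|V-V'|^2/8}.$$
If $\kappa=0$, it follows that $Z$ is a point. Otherwise take $\mu$ uniform on a maximal set of $M$ points of $Z$ at mutual distances greater than $\sqrt{32\kappa}$. We get $e^{-\kappa}\le e^{-4\kappa}+(1-e^{-4\kappa})/M$, so
$$M\le e^\kappa\,\frac{1-e^{-4\kappa}}{1-e^{-3\kappa}}\le\tfrac43e^\kappa .$$
If $M\ge2$, this forces $e^\kappa\ge3/2$. In every case, therefore, $M\le e^{2\kappa}$. QED

## 2.2 Growth of Sums

For an integer $L\ge2$, put
$$J=\lceil\log(1+L)\rceil,\qquad\theta=J/L. \tag{2.2}$$
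The next result says that if no direction carries much of the information, then sums of $L$ points carry about $1/\theta$ times as much information as one point.

**Theorem 4** *There is an absolute constant $C_0$ with the following property. Let $\mu$ be supported on a compact set $Z$, and suppose that $A(\mu)\preceq\theta\,\mathrm{Id}$. If $H(Z^{(L)},r\sqrt L)\le h$, then*
$$\mathcal I(\mu)\le C_0(\theta h+r^2).$$

The proof is in Section 6.

## 2.3 Spreading the Information

The hypothesis of Theorem 4 can always be arranged by attenuating the informative directions.

**Lemma 2.2** *For compact $X$ and $\theta>0$, there is a matrix $0\prec Q\preceq\mathrm{Id}$, commuting with all symmetries of $X$, such that the capacity-achieving measure $\mu$ on $Q^{1/2}X$ satisfies*
$$A(\mu)=\theta(\mathrm{Id}-Q).$$

**Proof.** Suppose $X\subset Rb$. Let $\mathcal Q$ be the compact convex set of symmetric matrices that commute with all symmetries of $X$ and satisfy
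$$(1+R^2/\theta)^{-1}\mathrm{Id}\preceq Q\preceq\mathrm{Id}.$$
For $Q\in\mathcal Q$, let $\mu_Q$ achieve the capacity of $Q^{1/2}X$. Its pullback to $X$ is the unique maximizer of a jointly continuous function over a fixed compact set of measures. So $\mu_Q$ depends continuously on $Q$. By uniqueness it is also invariant under the symmetries of $X$.

The matrix $A_Q=Q^{-1/2}A(\mu_Q)Q^{-1/2}$ therefore commutes with those symmetries. It is an average of covariances of measures on $X$, so $0\preceq A_Q\preceq R^2\,\mathrm{Id}$. Thus
$$Q\mapsto(\mathrm{Id}+A_Q/\theta)^{-1}$$
maps $\mathcal Q$ continuously into itself. Brouwer's theorem gives a fixed point. There $A_Q=\theta(Q^{-1}-\mathrm{Id})$, which is the claim. QED

# 3 Subspaces

## 3.1 Proof of Theorem 1

Fix an integer $L_0$ such that $C_0(2\theta+64/L)\le1/2$ for all $L\ge L_0$.

*Suppose first that $L\ge L_0$ and $\epsilon>0$.* The statement is invariant under scaling, so we may assume $\epsilon^2=\theta n$. Take $Q$ and $\mu$ from Lemma 2.2, and put $Z=Q^{1/2}X$. Then
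$$\kappa:=\kappa(Z)=\mathcal I(\mu)=\tfrac\theta2\operatorname{tr}(\mathrm{Id}-Q). \tag{3.1}$$

Since $Q^{1/2}$ is a contraction, (1.2) gives $Z^{(L)}\subset Z+Q^{1/2}F+\epsilon\sqrt L\,b$. By Lemma 2.1,
$$H\big(Z^{(L)},\ \sqrt{32\kappa}+\epsilon\sqrt L\big)\le n+2\kappa.$$
Apply Theorem 4 with $h=n+2\kappa$ and $r^2=64\kappa/L+2\theta n$. It gives
$$\kappa\le C_0\big(3\theta n+(2\theta+64/L)\kappa\big),$$
and hence $\kappa\le6C_0\theta n$.

Let $E$ be spanned by the eigenvectors of $Q$ with eigenvalue below $1/2$. It is invariant under the symmetries of $X$. By (3.1),
$$\dim E\le2\operatorname{tr}(\mathrm{Id}-Q)\le24C_0n.$$
The set $X/E$ is the image of $Z$ under $P_{E^\perp}Q^{-1/2}$, which has norm at most $\sqrt2$. So Lemma 2.1 gives $H(X/E,8\sqrt\kappa)\le2\kappa$. Since $\kappa\le6C_0\theta n=6C_0\epsilon^2$, this proves (1.3).

*Next let $2\le L<L_0$ and $\epsilon>0$.* Using (1.2) $j$ times gives
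$$X^{(1+j(L-1))}\subset X+F^{(j)}+j\epsilon\sqrt L\,b.$$
Take $j=L_0$ and apply the first case. All parameters change by bounded factors.

*Finally let $\epsilon=0$.* Apply the result along a sequence $\epsilon_j\downarrow0$, and pass to a subsequence along which the subspaces converge to some $E$. Let $M$ be the integer part of the common bound on the number of covering balls. Among any $M+1$ points of $X$, some pair has projections within $2C\epsilon_j$ for infinitely many $j$. That pair has the same image in $X/E$. Thus $\#(X/E)\le M$. QED

Corollary 1.1 is the case $L=2$.

## 3.2 Proof of Theorem 2

The link with sensing is that a class which can be sensed is nearly closed under addition.

**Lemma 3.1** *Let $K$ be compact and $p$-convex, and let $\Phi$ be an $n\times m$ matrix with $|x|\le\epsilon$ on $K\cap\ker\Phi$. Then*
$$K+K\subset K+F+5^{1/p}\epsilon\,b\qquad\text{with }\#F\le5^{n/p}.$$

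**Proof.** The set $U=\Phi K$ is the unit ball of a $p$-norm on a space of dimension at most $n$. Choose a maximal set of points $u_i\in2^{1/p}U$ at mutual distances greater than $1$ in this $p$-norm. The sets $u_i+2^{-1/p}U$ are disjoint and lie in $(5/2)^{1/p}U$. Comparing volumes, there are at most $5^{n/p}$ of them.

Choose $f_i\in2^{1/p}K$ with $\Phi f_i=u_i$. Given $x,y\in K$, maximality provides $i$ and $z\in K$ with $\Phi(x+y)=\Phi(f_i+z)$. Then $x+y-f_i-z$ belongs to $5^{1/p}K\cap\ker\Phi$. QED

If the minimum in (1.4) is zero, then $K$ spans a space of dimension at most $n$, and we take that space as $E$. Otherwise let $\epsilon$ be twice the minimum. There is an invariant subspace $E_0$ such that $K_0=K/E_0$ satisfies
$$\dim E_0\le C_pn,\qquad H(K_0,C_p\epsilon)\le C_pn.$$
Indeed, if $e_n(K)<\epsilon$, take $E_0=0$. If $d^n(K)<\epsilon$, use Lemma 3.1 and Theorem 1 with $L=2$.

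The set $K_0$ is $p$-convex and inherits the symmetries of $K$. Since $K_0^{(L)}\subset L^{1/p}K_0$,
$$H\big(K_0^{(L)},\ C_pL^\gamma\epsilon\sqrt L\big)\le C_pn.$$
Theorem 1 gives an invariant subspace $E_1$ with
$$\dim E_1\le C_pn,\qquad H(K_0/E_1,\ C_pL^\gamma\epsilon)\le C_p\,\frac{n\log L}{L}.$$
Take $L=\lceil C_p'(n/k)\log(en/k)\rceil$, with $C_p'$ so large that the last bound is at most $k\log2$. For $E=E_0+E_1$, the set $K/E$ is an orthogonal projection of $K_0/E_1$, and (1.4) follows. QED

## 3.3 Proof of Theorem 3

If $C_pn<m$, the subspace in Theorem 2 is proper and invariant, so it is $0$. QED

# 4 Sharpness

## 4.1 Sparse Vectors

Let $X$ be the standard basis of $\mathbf R^m$, and let $\epsilon=0$. Then $\#X^{(L)}\le\binom{m+L}{L}$. Also $\#(X/E)\ge m-\dim E$, because $X/E$ spans $E^\perp$. Fix any value of the constant $C$ in (1.3), and then an integer $R$ that is large in terms of $C$.

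- Take $m=RL$ and $n=L\log(e(R+1))$. Then $Cn\le m/2$, so every admissible $E$ has $H(X/E,0)\ge\log L$, while $n/L$ is constant. The factor $\log L$ is therefore necessary.

- Take $L=Rm$ and $n=m\log(e(R+1))$. The entropy bound in (1.3) requires $\#(X/E)\le\sqrt L$, so $\dim E\ge m-\sqrt{Rm}$. Dimension of order $n$ is therefore necessary.

## 4.2 The $\ell^p$ Balls

Let $K=b_{p,m}$, with $m$ a sufficiently large fixed multiple of $n$. By (1.1), $e_n(K)\asymp n^{-\gamma}$. If $\dim E\le m/2$, the restricted invertibility theorem [21] gives $cm$ coordinates on whose span $|P_{E^\perp}x|\ge c|x|$. Applying (1.1) on that span gives
$$e_k(K/E)\ge c_p\big(\log(en/k)/k\big)^\gamma,\qquad\log m\le k\le n.$$
So (1.4) has the correct order throughout this range.

# 5 Two Applications

Let $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ be the Gaussian width. We use the following form of Gordon's theorem [9]. If $T$ is convex and contains $0$, and $\Phi$ has $N$ rows with independent centered Gaussian entries of variance $1/N$, then with probability at least $1-2e^{-cN}$,
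$$|x|\le2|\Phi x|+Cw(T)/\sqrt N\qquad\text{for all }x\in T. \tag{5.1}$$

## 5.1 Symmetric Dictionaries

Let $K$ be the convex hull of a compact symmetric set of unit atoms whose symmetry group is irreducible. Suppose that $e_k(K)\ge c$ and $w(K)\le C\sqrt k$. Theorem 3 and (5.1) give
$$c\sqrt{\frac{k}{n\log(en/k)}}\ \le\ d^n(K)\ \le\ C\sqrt{\frac kn},\qquad k\le n\le cm.$$
Random measurements are thus nearly optimal for every such dictionary. One example is the set of rank-one tensors of any fixed order over $\mathbf R^d$, for which $k\asymp d$.

## 5.2 Basis Pursuit for an Arbitrary Convex Class

**Corollary 5.1** *Let $K$ be compact, convex and symmetric, let $n\ge2$, and suppose that $\min\{d^n(K),e_n(K)\}<\epsilon$. There are a subspace $E$ and a finite set $D\subset E^\perp$ such that*
$$\dim E\le Cn\log n,\qquad K\subset E+D+C\epsilon b,\qquad w(\operatorname{conv}(\pm D))\le C\epsilon\sqrt n\,\log^{3/2}n.$$

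**Proof.** Let $E$ be the sum of the subspaces from Theorem 2 for dyadic $k\le n$. Let $D\subset K/E$ be a $C\epsilon$-net with at most $2^n$ points. The radius of the convex symmetric set $K/E$ is at most $2e_1(K/E)$. Dudley's entropy bound [19] now bounds the width by
$$C\sum_k\sqrt k\,e_k(K/E)\le C\epsilon\sqrt n\sum_k\sqrt{\log(en/k)},$$
with both sums over dyadic $k\le n$. QED

To sense $x\in K$, measure its component in $E$ directly. Take $N=\lceil Cn\log^3n\rceil$ Gaussian measurements $y=\Phi P_{E^\perp}x$ of the remainder. Regard $D$ as a matrix, and solve
$$\min\|\alpha\|_1\quad\text{subject to}\quad|\Phi D\alpha-y|\le C\epsilon.$$
For each fixed $x$, with probability at least $1-e^{-cN}$, the nearest atom is feasible, so the minimum is at most $1$. Applying (5.1) to $T=2\operatorname{conv}(\pm D)$ bounds the reconstruction error by $C\epsilon$.

In this signal-by-signal sense, the architecture of [6] matches the best code, up to logarithms, for every symmetric convex class.

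# 6 Spread Information Makes Sums Grow

We now prove Theorem 4. Put $\tau=\operatorname{tr}A(\mu)=2\mathcal I(\mu)$, and assume $\tau>0$. By (2.1), $\mathbb E\Sigma_t$ decreases with $t$. This and an integration by parts give
$$t\,\mathbb E\Sigma_t\preceq\theta\,\mathrm{Id},\qquad\int_0^1t\,\mathbb E\operatorname{tr}\Sigma_t^2\,dt\le\tau. \tag{6.1}$$

We construct $L$ samples from $\mu$, each slightly correlated with one Brownian motion $\Gamma$. Their correlations with $\Gamma$ add up, while their sum fluctuates no more than a sum of independent samples. The sum must then carry a great deal of information about $\Gamma$.

## 6.1 Two Entropy Inequalities

For a bounded random matrix $M\succeq\mathrm{Id}$, define
$$\operatorname{Ent}(M)=\mathbb E\operatorname{tr}(M\log M)-\operatorname{tr}(\mathbb EM\log\mathbb EM).$$
The following lemma is classical. Part (b) is the superadditivity of Holevo information, familiar from lower bounds for quantum random access codes [1].

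**Lemma 6.1** *Let $\xi_1,\dots,\xi_J$ be independent. For any random variable $V$ and any bounded random matrix $M\succeq\mathrm{Id}$ that is a function of $(\xi_1,\dots,\xi_J)$:*

(a) $\sum_jI(V;\xi_j)\le I(V;\xi_1,\dots,\xi_J)$;

(b) $\sum_j\operatorname{Ent}(\mathbb E[M|\xi_j])\le\operatorname{Ent}(M)$.

**Proof.** Part (a) follows from the chain rule and independence. For (b), the relative entropy $\mathcal D(M\|M')=\operatorname{tr}M(\log M-\log M')$ is jointly convex on positive definite matrices [15]. Put $M_j=\mathbb E[M|\xi_1,\dots,\xi_j]$. Telescoping gives
$$\operatorname{Ent}(M)=\sum_j\mathbb E\,\mathcal D(M_j\|M_{j-1}).$$
Given $\xi_j$, the conditional means of $M_j$ and $M_{j-1}$ are $\mathbb E[M|\xi_j]$ and $\mathbb EM$. By Jensen's inequality, the $j$-th term is at least $\operatorname{Ent}(\mathbb E[M|\xi_j])$. QED

**Lemma 6.2** *If $g\sim N(0,s\,\mathrm{Id})$ and $U$ is any square-integrable random vector, then*
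$$\mathbb E\langle U,g\rangle\le\big(2s\,I(U;g)\,\mathbb E|U|^2\big)^{1/2}.$$

**Proof.** A law with mean $u$ has relative entropy at least $|u|^2/(2s)$ with respect to $N(0,s\,\mathrm{Id})$. Hence $\mathbb E\big|\mathbb E[g|U]\big|^2\le2s\,I(U;g)$. Now apply Cauchy–Schwarz. QED

## 6.2 The Coupling

Let $\Gamma,U^1,W^1,\dots,U^L,W^L$ be independent standard Brownian motions, with joint filtration $(\mathcal F_t)$. Given a $\Gamma$-adapted matrix process $0\preceq G_t\preceq\mathrm{Id}$, define
$$dR^i_t=G_t\,d\Gamma_t+(\mathrm{Id}-G_t^2)^{1/2}dU^i_t,\qquad B^i=J^{-1/2}R^i+(1-1/J)^{1/2}W^i.$$
Both $R^i$ and $B^i$ are standard $(\mathcal F_t)$-Brownian motions.

Run the localization of $\mu$ with innovation $B^i$, obtaining $\mu^i_t,a^i_t,\Sigma^i_t$. Given $\mathcal F_1$, draw $V_i\sim\mu^i_1$ independently. Each pair $(V_i,B^i)$ has the law of $(V,B)$. Given $\Gamma$, these $L$ pairs are independent and identically distributed. Set
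$$\bar\Sigma_t=\mathbb E[\Sigma^i_t|\Gamma],\qquad\hat G_t=(\mathrm{Id}+t\bar\Sigma_t/\theta)^{-1}.$$
These matrices do not depend on $i$, and they depend on $\Gamma$ only up to time $t$.

Choose a partition $0=t_0<t_1<\dots<t_q=1$, and recursively put $G_t=\hat G_{t_l}$ on $(t_l,t_{l+1}]$. In words, the copies share less noise in directions where their average covariance has become large.

By the last estimate in (2.1) and Jensen's inequality, $\sup_t\mathbb E\|G_t-\hat G_t\|^2\to0$ as the mesh tends to zero. All the matrices involved are bounded. We may therefore replace $G$ by $\hat G$ in the time integrals below, at a cost $o(1)$ that vanishes with the mesh.

We shall use one observation twice. The pair $(R^i,B^i)$ has the law of
$$\big(\xi_1,\ J^{-1/2}(\xi_1+\dots+\xi_J)\big), \tag{6.2}$$
where the $\xi_j$ are independent Brownian motions. Also, $(V_i,B^i)$ is independent of $\Gamma$ given $R^i$.

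## 6.3 Control of the Shared Covariance

The next lemma shows that the attenuation discards only a fixed fraction of the correlation. It is the source of the factor $\log L$.

**Lemma 6.3** $\displaystyle\int_0^1\mathbb E\operatorname{tr}(\bar\Sigma_t\hat G_t)\,dt\ge e^{-3}\tau.$

**Proof.** Let $\psi(x)=(1+x)\log(1+x)-x$. On $[0,\infty)$ this function is convex and nonnegative, and
$$x\log(1+x)-x\le\psi(x)\le x\log(1+x). \tag{6.3}$$
For a bounded random matrix $M\succeq0$ we have $\operatorname{Ent}(\mathrm{Id}+M)=\mathbb E\operatorname{tr}\psi(M)-\operatorname{tr}\psi(\mathbb EM)$.

Apply Lemma 6.1(b) to $\mathrm{Id}+t\Sigma_t/\theta$ in the representation (6.2). By symmetry, its $J$ terms are equal. Passing from conditioning on $R^i$ to conditioning on $\Gamma$ can only decrease the expectation of the convex function $\operatorname{tr}\psi$. Therefore
$$\mathbb E\operatorname{tr}\psi(t\bar\Sigma_t/\theta)\le\operatorname{tr}\psi(t\,\mathbb E\Sigma_t/\theta)+\frac1J\,\mathbb E\operatorname{tr}\psi(t\Sigma_t/\theta).$$

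Multiply by $\theta/t$ and integrate. By (6.1) and (6.3), the first term on the right contributes at most $\tau\log2$.

For the second term, give each eigenvalue $\lambda$ of $\Sigma_t$ the weight $\lambda\,dt\,d\mathbb P/\tau$. These weights form a probability measure. Under it, the mean of $t\lambda$ is at most $1$, by (6.1). By (6.3) and concavity of the logarithm, the second term contributes at most
$$\frac\tau J\log(1+1/\theta)\le\tau.$$

The lower bound in (6.3) now gives
$$\int_0^1\mathbb E\operatorname{tr}\big[\bar\Sigma_t\log(\mathrm{Id}+t\bar\Sigma_t/\theta)\big]\,dt\le3\tau.$$
Form the analogous probability measure from the eigenvalues of $\bar\Sigma_t$. Under it, $\log(1+t\lambda/\theta)$ has mean at most $3$. By Jensen's inequality, $(1+t\lambda/\theta)^{-1}$ has mean at least $e^{-3}$. QED

## 6.4 Three Estimates for the Sum

Put $S=\sum_iV_i\in Z^{(L)}$ and $s_t=\mathbb E[S|\mathcal F_t]=\sum_ia^i_t$.

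**Correlation.** By (2.1), the Itô isometry and Lemma 6.3,
$$\mathbb E\langle S,\Gamma_1\rangle=\frac L{\sqrt J}\int_0^1\mathbb E\operatorname{tr}(\bar\Sigma_tG_t)\,dt\ \ge\ e^{-3}\frac{L\tau}{\sqrt J}-o(1). \tag{6.4}$$

**Fluctuation.** We have $\mathbb E|V_i-a^i_t|^2=\mathbb E\operatorname{tr}\Sigma_t$. For $i\ne j$, the final draws are independent given $\mathcal F_1$, so
$$\mathbb E\langle V_i-a^i_t,V_j-a^j_t\rangle=\frac1J\int_t^1\mathbb E\operatorname{tr}(\Sigma^i_uG_u^2\Sigma^j_u)\,du=\frac1J\int_t^1\mathbb E\operatorname{tr}(\bar\Sigma_uG_u^2\bar\Sigma_u)\,du.$$
The second equality uses independence given $\Gamma$.

Integrating over $t$ inserts a factor $u$. The matrices $\bar\Sigma_u$ and $\hat G_u$ commute, and $u\bar\Sigma_u\hat G_u^2\preceq\theta\,\mathrm{Id}$. Hence
$$\int_0^1\mathbb E|S-s_t|^2\,dt\le L\tau+\frac{L^2}J\,\theta\tau+o(1)=2L\tau+o(1). \tag{6.5}$$

**Information.** Use independence given $\Gamma$, then data processing, and then Lemma 6.1(a) in the representation (6.2). This gives
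$$I(S;\Gamma)\le\sum_iI(V_i;\Gamma)\le\sum_iI(V_i;R^i)\le\frac LJ\,\mathcal I(\mu)=\frac{L\tau}{2J}. \tag{6.6}$$

## 6.5 Proof of Theorem 4

By hypothesis there is a measurable function $\hat S$ of $S$ that takes at most $e^h$ values and satisfies $|S-\hat S|\le r\sqrt L$. Lemma 6.2 and (6.6) give
$$\mathbb E\langle S-\hat S,\Gamma_1\rangle\le rL\sqrt{\tau/J}. \tag{6.7}$$

To treat $\hat S$, take any partition $(u_l)$ of $[0,1]$, and put $\Delta_l=\Gamma_{u_{l+1}}-\Gamma_{u_l}$. Since $\Delta_l$ is independent of $\mathcal F_{u_l}$,
$$\mathbb E\langle\hat S,\Gamma_1\rangle=\sum_l\mathbb E\langle\hat S-s_{u_l},\Delta_l\rangle.$$
The quantity $I(\hat S;\Delta_l\,|\,\mathcal F_{u_l})$ is at most the decrease in the conditional Shannon entropy of $\hat S$ from time $u_l$ to time $u_{l+1}$. These quantities therefore sum to at most $h$.

Apply Lemma 6.2 conditionally on each $\mathcal F_{u_l}$, sum by Cauchy–Schwarz, and refine the partition $(u_l)$. With (6.5), we obtain
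$$\mathbb E\langle\hat S,\Gamma_1\rangle\le\Big(2h\int_0^1\mathbb E|\hat S-s_t|^2dt\Big)^{1/2}\le\sqrt{2h}\,\big(\sqrt{2L\tau}+r\sqrt L\big)+o(1). \tag{6.8}$$

Compare (6.4) with the sum of (6.7) and (6.8). Multiply by $\sqrt J/L$, and let the mesh of the control partition tend to zero. The result is
$$e^{-3}\tau\le\sqrt{2\theta h}\,\big(\sqrt{2\tau}+r\big)+r\sqrt\tau.$$
This implies $\tau\le C(\theta h+r^2)$. QED

# 7 Conclusion

## 7.1 Summary

If the superpositions of a set of signals are compressible, then the set has a low-dimensional linear part, and what remains is much more compressible. For $p$-convex classes, this forces the compression law of an $\ell^p$ ball on every class that can be sensed or encoded.

The results are structural. We give no efficient algorithm for finding $E$, and the dictionary in Corollary 5.1 may be exponentially large. The subspace in Theorem 2 may depend on $k$. Summing over dyadic $k$ gives one subspace, of dimension $O_p(n\log(2n))$, that serves for all $k\le n$.

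## 7.2 A Simpler Variant

Corollary 1.1 needs neither the control $G$ nor the matrix entropy. Take $G_t=\mathrm{Id}$, $J=\lceil\sqrt L\rceil$ and $\theta=J/L$. Orthogonality of the centered conditional expectations given the $\xi_j$ yields
$$\mathbb E\operatorname{tr}\bar\Sigma_t^2\le\operatorname{tr}(\mathbb E\Sigma_t)^2+J^{-1}\,\mathbb E\operatorname{tr}\Sigma_t^2.$$
By (6.1), the estimate (6.5) then holds with $3L\tau$ on the right. So Theorem 4 holds with $\theta\asymp L^{-1/2}$, and this suffices in Section 3.1 for the case $L=2$. Lemma 6.3 is what improves the gain from $\sqrt L$ to the optimal $L/\log L$.

## 7.3 Related Techniques

Using partly correlated Gaussian inputs to produce many nearly orthogonal points is the mechanism behind Chatterjee's multiple-peaks theorems [4], and is related to Pisier's $K$-convexity argument [19]. Adding conditionally independent samples follows Maurey's empirical method. Steering a localization by its covariance is due to Eldan [7], and Lemma 2.2 is in the spirit of Lewis's position [19]. To our knowledge, the coupling of Section 6.2 and the use of Holevo information to analyze it are new.
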